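\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eVar}{\widehat{\operatorname{Var}}}

\begin{document}

\begin{frontmatter}

\title{A short proof that the sum constraint is optimal for Bradley-Terry models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $n$ scores of a Bradley-Terry model are determined up to an additive
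constant, which is usually fixed by a linear constraint. Wu, Junker and Niezink
showed that the sum-to-zero constraint uniquely minimizes the total variance of
the maximum likelihood estimates. We give a short proof of their theorem. By
Lagrange's identity, $n$ times the total variance has two parts: the variances
of the pairwise differences, which no constraint affects, and the variance of
the sum of the scores, which only the sum constraint removes. The argument also
gives an exact finite-sample version of the theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the model of \citet{bradley1952}, each of $n\ge2$ objects has a score
$\beta_i^*$, and comparisons between objects are independent trials with
\[
\mathbb{P}(i\text{ beats }j)=\sigma(\beta_i^*-\beta_j^*),
\qquad \sigma(t)=1/(1+e^{-t}).
\]
The data carry information about differences of scores only. To report the
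scores themselves, one maximizes the likelihood subject to a constraint
$\ba^\top\bb=0$, where $\one^\top\ba\ne0$ and $\one$ is the vector of ones. We
always scale $\ba$ so that $\one^\top\ba=1$. A coordinate vector $\ba=\be_i$
then gives a \emph{reference constraint}, and $\ba=\one/n$ gives the
\emph{sum constraint}.

The condition for the maximum likelihood estimator (MLE) to exist goes back to
\citet{zermelo1929} and \citet{ford1957}. Its large-sample behavior was studied
by \citet{dykstra1960} for fixed $n$, and by \citet{simons1999},
\citet{han2020} and \citet{han2026} for growing $n$. \citet[Theorem~4.2]{wu2022}
proved that the sum constraint, and no other linear constraint, minimizes the
sum of the estimated variances of the scores. They obtain the covariance matrix
under the sum constraint as a pseudoinverse, transform it by an oblique
projection, expand the trace into four terms, and remove the cross terms with a
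lemma on pseudoinverses.

The underlying minimum-trace principle is older. In geodesy, the solution of a
free network with the smallest norm, which is an orthogonal projection of every
other solution, is known to have the covariance matrix with the smallest trace
\citep{meissl1962,mittermayer1972}. For a general singular information matrix,
\citet{carvalho1999} and \citet{li2012} proved the corresponding statement about
constrained Cram\'er-Rao bounds, the latter through the Poincar\'e separation
theorem for eigenvalues.

In this paper, we read the theorem, including uniqueness, from Lagrange's identity
\begin{equation}
n\sum_i y_i^2=\sum_{i<j}(y_i-y_j)^2+\Big(\sum_i y_i\Big)^2 .
\label{eq:lagrange}
\end{equation}
The identity is classical, and the link it provides between a trace and the
variances of pairwise differences is standard in the theory of A-optimal designs
\citep[see][]{tjur1991,bailey2009}. Here it serves to collect all dependence on
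the constraint into the variance of a single number. Section~\ref{s:mle} sets up
the estimator. Section~\ref{s:asymptotics} derives its limit law directly from
the likelihood equations, which justifies the usual variance estimate.
Section~\ref{s:variance} proves the theorem and its finite-sample version; the
statement of \citet{wu2022} about estimated variances needs nothing from
Section~\ref{s:asymptotics}. Section~\ref{s:example} works out an example.

\section{The constrained MLE and its uniqueness}\label{s:mle}

Write $W_{ij}$ for the number of wins of $i$ over $j$, with $W_{ii}=0$, and put
$V_{ij}=W_{ij}+W_{ji}$. The log-likelihood is
\[
\ell(\bb;\mathbf W)=\sum_{i\ne j}W_{ij}\log\sigma(\beta_i-\beta_j).
\]
We work under Ford's condition.

\begin{assumption}\label{a:ford}
The directed graph with an arc $i\to j$ whenever $W_{ij}>0$ is strongly connected.
\end{assumption}

For symmetric weights $k_{ij}\ge0$, let
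$L[k_{ij}]=\sum_{i<j}k_{ij}(\be_i-\be_j)(\be_i-\be_j)^\top$. Differentiation gives
\begin{equation}
\frac{\partial\ell}{\partial\beta_i}
=\sum_j\big(W_{ij}-V_{ij}\,\sigma(\beta_i-\beta_j)\big),
\qquad
-\nabla^2\ell=L\big[V_{ij}\,\sigma'(\beta_i-\beta_j)\big].
\label{eq:derivatives}
\end{equation}
Let $C=\{\bx\in\mathbb R^n:\one^\top\bx=0\}$ be the space of \emph{contrasts}.
We need one familiar fact about graph Laplacians.

\begin{lemma}\label{l:positive}
If the pairs with $k_{ij}>0$ form a connected graph on the $n$ objects, then
$L=L[k_{ij}]$ is a positive definite operator on $C$.
\end{lemma}

\begin{proof}
The matrix $L$ is symmetric and maps into $C$. The form
$\bx^\top L\bx=\sum_{i<j}k_{ij}(x_i-x_j)^2$ is positive unless $\bx$ is
constant, and a constant contrast is zero.
\end{proof}

We write $L^\dagger$ for the inverse of $L$ on $C$, extended by
$L^\dagger\one=\mathbf 0$. This is the Moore-Penrose pseudoinverse. As the
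inverse of a positive definite operator, it is positive definite on $C$.

\begin{proposition}\label{p:mle}
The MLE $\hat\bg$ under the constraint $\ba^\top\bb=0$ exists and is unique if
and only if Assumption~\ref{a:ford} holds. In that case it maximizes $\ell$ over
all of $\mathbb R^n$, and
\begin{equation}
\hat\bg=\hat\bb-(\ba^\top\hat\bb)\one ,
\label{eq:shift}
\end{equation}
where $\hat\bb$ is the MLE under the sum constraint.
\end{proposition}

This is the result of Zermelo and Ford. A proof is included in \ref{app:mle}.

\section{Asymptotic distribution of the constrained MLE}\label{s:asymptotics}

Fix $n$ and $\bb^*\in C$, and let $p_{ij}=\sigma(\beta_i^*-\beta_j^*)$. We
consider a sequence of experiments, each with a possibly random design
$\mathbf V$ of $N=\sum_{i<j}V_{ij}$ comparisons. Given $\mathbf V$, the counts
$W_{ij}$, $i<j$, are independent and $\text{Binomial}(V_{ij},p_{ij})$.

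\begin{assumption}\label{a:design}
We have $N\xrightarrow{p}\infty$ and $\mathbf V/N\xrightarrow{p}\mathbf P$, where
$\mathbf P$ is nonrandom and the pairs with $P_{ij}>0$ form a connected graph on
the $n$ objects.
\end{assumption}

This covers the survey design of \citet{wu2022}. There, $S$ independent subjects
make i.i.d.\ numbers of comparisons with mean $\mu>0$ and finite variance, and
each subject compares $i$ with $j$ an expected $\mu P_{ij}$ times. By
Chebyshev's inequality, $N/S\xrightarrow{p}\mu$ and
$\mathbf V/S\xrightarrow{p}\mu\mathbf P$. Connectedness is no restriction in that
design, because without it Assumption~\ref{a:ford} fails almost surely.

The information per comparison and the observed information are
\[
\mathcal I=L\big[P_{ij}\,\sigma'(\beta_i^*-\beta_j^*)\big]=L[P_{ij}p_{ij}p_{ji}],
\qquad
\hat L=-\nabla^2\ell(\hat\bb;\mathbf W).
\]

\begin{theorem}\label{t:clt}
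Under Assumption~\ref{a:design}, the MLE exists and is unique with probability
tending to one, and
\[
\hat\bb\xrightarrow{p}\bb^*,\qquad
\sqrt N(\hat\bb-\bb^*)\xrightarrow{d}\mathcal N(\mathbf 0,\mathcal I^\dagger),
\qquad N\hat L^\dagger\xrightarrow{p}\mathcal I^\dagger .
\]
\end{theorem}

\begin{proof}
The variables $(W_{ij}-V_{ij}p_{ij})/\sqrt N$, $i<j$, converge jointly in law to
independent $\mathcal N(0,P_{ij}p_{ij}p_{ji})$ variables. For nonrandom designs
this is the de Moivre-Laplace theorem, or Chebyshev's inequality when $P_{ij}=0$.
The random case follows by bounded convergence of the characteristic function
conditional on $\mathbf V$. In particular $W_{ij}/N\xrightarrow{p}P_{ij}p_{ij}$
for all $i\ne j$, so Assumption~\ref{a:ford} holds with probability tending to
one. Moreover,
\[
\mathbf U=\sum_{i<j}(W_{ij}-V_{ij}p_{ij})(\be_i-\be_j)
\quad\text{satisfies}\quad
\mathbf U/\sqrt N\xrightarrow{d}\mathcal N(\mathbf 0,\mathcal I).
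\]

When Assumption~\ref{a:ford} holds, put $\bd=\hat\bb-\bb^*\in C$. The equations
$\nabla\ell(\hat\bb;\mathbf W)=\mathbf 0$ say that
\begin{equation}
U_i=\sum_j f_{ij},\qquad
f_{ij}=V_{ij}\big(\sigma(\hat\beta_i-\hat\beta_j)-p_{ij}\big)
=V_{ij}\,\sigma'(\xi_{ij})\,(\delta_i-\delta_j).
\label{eq:flow}
\end{equation}
Here the mean value theorem, applied to each pair separately, supplies
$\xi_{ij}=-\xi_{ji}$ between $\hat\beta_i-\hat\beta_j$ and $\beta_i^*-\beta_j^*$.

Suppose that $\delta_k>\delta_l$, and add the equations \eqref{eq:flow} over
$A=\{i:\delta_i\ge\delta_k\}$. The terms $f_{ij}$ with $j\in A$ cancel in pairs.
The others are nonnegative, and $f_{kl}$ is one of them. Hence
$|f_{kl}|\le\sum_i|U_i|=O_p(\sqrt N)$ for every pair. If $P_{kl}>0$, division by
$V_{kl}$ gives $\sigma(\hat\beta_k-\hat\beta_l)\xrightarrow{p}p_{kl}$, that is,
$\delta_k-\delta_l\xrightarrow{p}0$. These pairs form a connected graph and
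$\bd\in C$, so $\bd\xrightarrow{p}\mathbf 0$.

Consequently both $\hat L/N$ and $M=L[V_{ij}\sigma'(\xi_{ij})]/N$ converge in
probability to $\mathcal I$. By Lemma~\ref{l:positive} all three are invertible
on $C$, so the inverses converge too. Finally, \eqref{eq:flow} reads
$\mathbf U=NM\bd$, and Slutsky's theorem gives
\[
\sqrt N\,\bd=M^\dagger\,\mathbf U/\sqrt N\xrightarrow{d}
\mathcal N(\mathbf 0,\mathcal I^\dagger\mathcal I\,\mathcal I^\dagger)
=\mathcal N(\mathbf 0,\mathcal I^\dagger).\qedhere
\]
\end{proof}

Theorem~\ref{t:clt} recovers Theorems~3.3 and~3.5 of \citet{wu2022}. The idea of
adding the likelihood equations over a level set of the error comes from work on
growing $n$ \citep{simons1999,han2020}, where it is iterated; for fixed $n$ one
step suffices. Linearization by a weighted Laplacian is also common in that
literature \citep[e.g.,][]{han2026}.

\section{Total variance under different linear constraints}\label{s:variance}

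The usual estimate of the variance of a fitted contrast $\mathbf c^\top\hat\bb$
is the inverse observed information, $\mathbf c^\top\hat L^\dagger\mathbf c$,
where $\hat L=-\nabla^2\ell(\hat\bb;\mathbf W)$. By \eqref{eq:shift}, every linear
combination of the scores $\hat\gamma_i$ is a fitted contrast:
$\bx^\top\hat\bg=\mathbf c^\top\hat\bb$ with
$\mathbf c=\bx-(\one^\top\bx)\ba$. Its estimated variance is therefore
\begin{equation}
\eVar(\bx^\top\hat\bg)=\mathbf c^\top\hat L^\dagger\mathbf c,
\qquad \mathbf c=\bx-(\one^\top\bx)\ba\in C .
\label{eq:var}
\end{equation}
This is the definition used by \citet[equation~(26)]{wu2022}, written as a
quadratic form in $\bx$. We can now prove their theorem.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:ford}, the total estimated variance
$\sum_i\eVar(\hat\gamma_i)$ is strictly smaller for the sum constraint than for
any other linear identifying constraint.
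\end{theorem}

\begin{proof}
For any covariance matrix, estimated or not,
\begin{equation}
n\sum_i\Var(\hat\gamma_i)
=\sum_{i<j}\Var(\hat\gamma_i-\hat\gamma_j)+\Var\Big(\sum_i\hat\gamma_i\Big),
\label{eq:key}
\end{equation}
because on the right each variance occurs $(n-1)+1$ times and the covariances
cancel. Evaluate the right side by \eqref{eq:var}. For a difference,
$\mathbf c=\be_i-\be_j$, whatever the constraint. For the last term,
$\mathbf c=\one-n\ba$, so by Lemma~\ref{l:positive} that term is zero if
$\ba=\one/n$ and positive otherwise.
\end{proof}

By Theorem~\ref{t:clt}, the asymptotic variances on the $\sqrt N$ scale are given
by \eqref{eq:var} with $\mathcal I$ in place of $\hat L$. The same proof shows
that the sum constraint uniquely minimizes their total as well.

The proof also gives the cost of any other constraint:
\begin{equation}
\sum_i\eVar(\hat\gamma_i)-\sum_i\eVar(\hat\beta_i)
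=\frac1n\,\eVar\Big(\sum_i\hat\gamma_i\Big)=n\,\ba^\top\hat L^\dagger\ba .
\label{eq:gap}
\end{equation}
The factor $n$ in the last expression is missing from the corresponding display
of \citet{wu2022}; their conclusion is unaffected.

Since \eqref{eq:key} holds for any covariance matrix, it applies to the exact
sampling variances too. This requires neither a limit theorem nor a matrix inverse.

\begin{theorem}\label{t:exact}
Fix a design $\mathbf V$ for which the event $E$ that Assumption~\ref{a:ford}
holds is nonempty. For all true scores and every linear identifying constraint,
\[
\sum_i\Var(\hat\gamma_i\mid E)\ \ge\ \sum_i\Var(\hat\beta_i\mid E),
\]
with equality if and only if $\hat\bg=\hat\bb$ for every outcome in $E$.
\end{theorem}

\begin{proof}
The event $E$ consists of finitely many outcomes, each of positive probability.
The two estimators have the same pairwise differences, so by \eqref{eq:key} the
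left side exceeds the right by $\Var(\one^\top\hat\bg\mid E)/n$. If this is zero,
then $\one^\top\hat\bg$ is constant on $E$. Reversing the result of every
comparison preserves $\mathbf V$ and $E$, and it changes the sign of $\hat\bg$,
because $\ell(\bb;\mathbf W^\top)=\ell(-\bb;\mathbf W)$. The constant is thus
zero, which means that $\hat\bg=\hat\bb$ on $E$. The converse is immediate.
\end{proof}

Here uniqueness has to be stated for the estimator rather than for $\ba$. If two
objects are compared twice, then $E$ forces one win each, and every constraint
gives the estimate $\mathbf 0$.

\section{Example: a rarely compared reference object}\label{s:example}

Take three objects, and suppose that only the pairs $(1,2)$ and $(2,3)$ are
compared. The likelihood factors, so the two fitted differences are empirical
log-odds, with estimated covariance zero and estimated variances
\[
r=1/W_{12}+1/W_{21},\qquad s=1/W_{23}+1/W_{32}.
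\]
The pairwise terms in \eqref{eq:key} add up to $r+s+(r+s)$, so the total under
the sum constraint is $2(r+s)/3$. With object 1 as the reference,
$\sum_i\hat\gamma_i=2(\hat\gamma_2-\hat\gamma_1)+(\hat\gamma_3-\hat\gamma_2)$ has
estimated variance $4r+s$. By \eqref{eq:gap} the total rises to $2r+s$, in
agreement with the direct count $0+r+(r+s)$. If the first pair splits 4
comparisons evenly and the second splits 400 evenly, then $r=1$ and $s=0.01$,
and the two totals are about $0.67$ and $2.01$.

\section{Discussion}

A constraint affects the total variance only through the variance of the sum of
the scores, so the best constraint is the one that fixes this sum. Beyond the
definition of the estimated variance, the proof uses only the count in
\eqref{eq:key} and the positivity in Lemma~\ref{l:positive}. It dispenses with
the trace expansion and pseudoinverse lemma of \citet{wu2022} and with the
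eigenvalue comparison of \citet{li2012}. Its nearest relative is the minimum-norm
principle of geodesy, since \eqref{eq:lagrange} is Pythagoras' theorem for $C$
and $\one$, written in terms of differences. The gain over that formulation is
more modest: no projection has to be applied to a covariance matrix, and the
inequality and its equality case are read from the same term.

The argument also shows where equal weighting of the objects enters. For positive
weights $\lambda_i$ with sum one, \eqref{eq:lagrange} becomes
$\sum_i\lambda_iy_i^2=\sum_{i<j}\lambda_i\lambda_j(y_i-y_j)^2+(\bl^\top\mathbf y)^2$.
The last term corresponds to $\mathbf c=\bl-\ba$ in \eqref{eq:var}, so
$\sum_i\lambda_i\eVar(\hat\gamma_i)$ is minimized by $\ba=\bl$ alone.

\appendix

\section{Proof of Proposition~\ref{p:mle}}\label{app:mle}

Suppose that Assumption~\ref{a:ford} holds, and let
$\ell(\bb)\ge\ell(\mathbf 0)$. Every term of $\ell$ is nonpositive and
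$t>\log\sigma(t)$, so each arc $i\to j$ satisfies
\[
\beta_i-\beta_j>\log\sigma(\beta_i-\beta_j)\ge\ell(\bb)\ge\ell(\mathbf 0).
\]
Adding along directed paths bounds all differences of scores by
$(n-1)|\ell(\mathbf 0)|$. The set $\{\bb\in C:\ell(\bb)\ge\ell(\mathbf 0)\}$ is
therefore compact, and $\ell$ has a maximizer $\hat\bb$ on $C$. It is unique,
because $\ell$ is strictly concave on $C$ by \eqref{eq:derivatives} and
Lemma~\ref{l:positive}. Since $\ell$ depends only on differences, its maximizers
on $\mathbb R^n$ form the line $\hat\bb+\mathbb R\one$. This line meets the
hyperplane $\ba^\top\bb=0$ exactly at the point \eqref{eq:shift}.

If Assumption~\ref{a:ford} fails, some nonempty proper set of objects has never
lost to an object outside it. Raising the scores in this set by one does not
decrease $\ell$, and a common shift of all scores then restores the constraint.
Any constrained maximizer would thus give rise to a second one. \qed

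\end{document}
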